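# Finding k-Variable Patterns in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A longest one-variable pattern generating a given set of strings can be found in polynomial time (Angluin, 1980). For any fixed number $k\ge2$ of variables it has been open whether this problem is $\mathcal{NP}$-hard. We solve it, for $m$ strings of length at most $n$, in time $m\cdot2^{n^{O(1/\log\log n)}}$. Hence it is *not $\mathcal{NP}$-hard for any fixed $k$*, unless the Exponential Time Hypothesis fails. The same conclusion holds for finding a pattern consistent with positive and negative examples, also with empty substitutions, bounded unions of patterns, and wrong labels.

We also show that $n^{o(1)}$ examples suffice to learn $k$-variable pattern languages under *every* distribution on strings of length at most $n$.

All of this rests on a new bound for word equations. In a fixed number of unknowns, an independent system or a chain has only $n^{o(1)}$ members, where $n$ bounds the length of the equations after their witnessing solutions have been substituted. The proof is analytic.

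## 1. INTRODUCTION

A pattern is a string of constants and variables, and its language consists of the strings obtained by replacing each variable with a nonempty string of constants (cf. Angluin [1]). For instance, $xyx$ generates $aabaa$. It does so in two ways, since $x$ may stand for $a$ or for $aa$. A learner who is shown such strings sees neither the pattern nor the substitutions, and has to choose the substitutions for all examples in a compatible way.

The basic computational task is therefore *pattern finding*: given a set of strings, compute a longest pattern that generates all of them. Its solution yields *descriptive* patterns, from which pattern languages are learned in the limit. Angluin [1] proved the task $\mathcal{NP}$-hard when the number of variables is unrestricted, and solved it in polynomial time for one variable. The case of a fixed number $k\ge2$ of variables was left open.

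The evidence obtained since then has pointed towards hardness. Ko and Hua [12] showed that the direct extension of Angluin's method to two variables leads to an $\mathcal{NP}$-complete subproblem. Ko, Marron and Tzeng [13] proved $\mathcal{NP}$-completeness for every fixed $k\ge2$ when the examples may contain unspecified symbols. Sakamoto [21] studied the corresponding consistency problems for one variable. There are polynomial algorithms for descriptive patterns in other classes (cf. [7]), but these classes do not limit the total number of variables. For $m$ ordinary examples of length at most $n$, the only general methods we know of try all patterns, in time $m\,2^{O(n)}$, or try a substitution for each example, in time $n^{O(km)}$.

Research thus turned to random examples. Kearns and Pitt [11] learn $k$-variable pattern languages approximately under product distributions. Rossmanith and Zeugmann [19] learn them exactly if shortest examples are likely enough. Our starting point is the one-variable learner of Reischuk and Zeugmann [18]. It is fast because a few well-chosen examples already carry all the information about the pattern, and under their assumptions such examples arrive after an expected constant number of rounds. They ask what can be done for several variables and for unions of pattern languages.

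We show that the principle behind their learner holds for every $k$ and with no assumption on the substitutions, if "a few" means $n^{o(1)}$. In any sample there are $n^{O(1/\log\log n)}$ examples whose substitutions force a pattern to generate all the others. It suffices to guess these. Pattern finding then takes time $m\cdot2^{n^{O(1/\log\log n)}}$, so it is not $\mathcal{NP}$-hard unless every problem in $\mathcal{NP}$ can be solved in time $2^{N^{o(1)}}$ on inputs of size $N$. That would contradict the Exponential Time Hypothesis [9], which says that 3-SAT needs time exponential in its number of variables. We do not obtain polynomial time for $k\ge2$.

The same principle bounds the amount of data needed. The VC dimension of the one-variable pattern languages is infinite (cf. [16]), and on strings of length at most $n$ counting patterns gives the bound $O(n)$ for fixed $k$. We reduce this to $n^{o(1)}$, even for the number of mistakes in on-line prediction.

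Combinatorially, the principle is a bound on chains of word equations (cf. [10]). Whether independent systems in a given number of unknowns have bounded size is a well-known open problem. Nowotka and Saarela [17] proved this for three unknowns. For more unknowns, Saarela [20] and Holub and Žemlička [8] gave bounds that are quadratic and linear, respectively, in the length of the equations, and that apply to solutions of maximal rank. Our bound is subpolynomial and holds for all ranks. Unlike theirs, it also depends on the length of the solutions.

The proof has two parts. First we construct numerical statistics, called probes, that tell any two strings apart but depend smoothly on the distances between letters. Here we adapt the strategy of Burudgunte, Valiant and Wang [6] for trace reconstruction. From their work come the ideas of moving outwards from the first mismatch scale by scale, of using the abrupt start of the difference to bound its Fourier transform from below, and of multiplying statistics to reach the next scale. We need different statistics, drawn at random without knowledge of the strings, and we prove all their properties here. In the second part we expand a probe in the lengths of the substituted strings, which appear as exponents just as in [20]. The determinant method of Bombieri and Pila [4] then shows that a long chain cannot exist.

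## 2. PRELIMINARIES

Let $\Sigma$ be a fixed finite alphabet with $|\Sigma|\ge2$, and let $k\ge1$ be fixed. By a *pattern* we mean a nonempty string over $\Sigma\cup\{x_1,\dots,x_k\}$. Not every variable has to occur. A *substitution* is a morphism $h$ that fixes $\Sigma$ and maps each variable into $\Sigma^+$, and $L(\pi)$ is the set of all strings $h(\pi)$. In the *erasing* variant, which is meant only where we say so, variables are mapped into $\Sigma^*$.

A pattern $\psi$ is *at least as good* as $\pi$ if it is longer, or if it has the same length and no more distinct variables. A *best pattern* for a finite nonempty set $E\subseteq\Sigma^+$ is a pattern $\pi$ with $E\subseteq L(\pi)$ that is at least as good as every other such pattern.

A best pattern is descriptive, that is, no pattern $\psi$ satisfies $E\subseteq L(\psi)\subsetneq L(\pi)$. Indeed, such a $\psi$ would have the same length as $\pi$. For patterns of equal length, inclusion means that $\psi$ arises from $\pi$ by replacing variables with single symbols (cf. [1]). Since $\psi$ has at least as many distinct variables as $\pi$, the replacement is a renaming, and the languages are equal.

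DEFINITION 1. Let $A$ be an alphabet of $\kappa$ letters. A *chain* of *length* $r$ is a sequence $(u_i,v_i,h_i)$, $1\le i\le r$, of strings $u_i,v_i\in A^*$ and morphisms $h_i$ from $A^*$ into a free monoid such that
$$h_i(u_i)\ne h_i(v_i),\qquad\text{and}\qquad h_j(u_i)=h_j(v_i)\ \text{ for all } j<i .$$
Its *size* is the maximum of all $|h_j(u_i)|$ and $|h_j(v_i)|$, $1\le i,j\le r$. Let $C_\kappa(n)$ be the supremum of the lengths of chains of size at most $n$.

Every subsequence of a chain is a chain. An independent system of equations $u_i=v_i$ gives a chain if $h_i$ is chosen to violate the $i$-th equation only.

We write $\log$ for the binary logarithm and $\mathrm i$ for the imaginary unit. In Sections 3 and 4 the number $n$ is sufficiently large, and we set
$$M=\Big\lfloor\frac{\log\log n}{10}\Big\rfloor,\qquad q=\Big\lceil\frac{\log n}{M}\Big\rceil,\qquad Q=2^q,\qquad R=\big\lfloor\sqrt{\log n}\big\rfloor,$$
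$$\lambda_0=\lceil\log^2n\rceil,\qquad \lambda_{j+1}=\lambda_j^6 .$$
Since $24^M\le(\log n)^{0.46}$, we have
$$Q\ge4,\qquad n\le Q^M\le n^2,\qquad 5^M\le R,\qquad \lambda_M^{3\cdot4^M}\le2^R. \tag{1}$$
We often use the inequality $1-e^{-y}\ge y/2$ for $0\le y\le1$.

## 3. PROBES OF STRINGS

A *signal* is a bounded function $X:\mathbb Z\to\mathbb C$ that vanishes for $\tau\le0$. A string $w$ over $\{-1,1\}$ is regarded as the signal with value $w[\tau]$ for $1\le\tau\le|w|$ and value $0$ elsewhere. For $\operatorname{Re}s>0$ let
$$(F_sX)(\tau)=\sum_{d\ge0}e^{-sd}X(\tau-d).$$

DEFINITION 2. A complex number $s$ is *admissible* if $\operatorname{Re}s\ge1/(2n^2)$ and $|s|\le5Q\operatorname{Re}s$. A *probe* $\Phi$ is a rooted tree with at most $R$ nodes in which each node $\nu$ carries an admissible number $s_\nu$.

Given a string $w$, put $X_\nu=w$ at each leaf. At every other node put $X_\nu=\prod_cF_{s_c}X_c$, where $c$ runs over the children of $\nu$. With $\rho$ denoting the root, the *value* of the probe is
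$$\Phi(w)=\sum_{\tau\ge1}e^{-s_\rho\tau}X_\rho(\tau).$$

Let $\hat\nu$ be the parent of $\nu$. Multiplying out gives
$$\Phi(w)=\sum e^{-s_\rho\tau_\rho}\prod_{\nu\ne\rho}e^{-s_\nu(\tau_{\hat\nu}-\tau_\nu)}\prod_{\nu\text{ leaf}}w(\tau_\nu), \tag{2}$$
where the absolutely convergent sum runs over all families of positive integers $\tau_\nu$ with $\tau_\nu\le\tau_{\hat\nu}$.

An admissible exponential oscillates only $O(Q)$ times while it decays by a constant factor. So it measures a distance only up to a relative error of about $1/Q$. The aim of this section is to show that a random probe nevertheless detects any difference between two strings. We start with a standard estimate for analytic functions on a short arc (cf. [5]).

LEMMA 1. *Let $T\ge1$ and $\lambda\ge5$. Let $H$ be holomorphic in a neighborhood of the closed unit disc, with $|H|\le1$ on the disc. Suppose that $|H(z)|\ge e^{-\beta}$ at a point with $|z|\le e^{-1/(2T)}$ and $|1-z|\le(\lambda+1)/T$. If $\theta$ is uniform in $[1/T,2/T]$ and $1\le c\le2$, then*
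$$\mathbb E\big[\ln(1/|H(e^{\mathrm ic\theta})|)\big]\le51\lambda^2\beta .$$

*Proof.* The function $\ln|H|$ is subharmonic, so
$$\beta\ \ge\ \frac1{2\pi}\int_0^{2\pi}\frac{1-|z|^2}{|e^{\mathrm i\alpha}-z|^2}\,\ln\frac1{|H(e^{\mathrm i\alpha})|}\,d\alpha .$$
The integrand is nonnegative. We have $1-|z|^2\ge1/(2T)$, and $|e^{\mathrm i\alpha}-z|\le2\lambda/T$ for $1/T\le\alpha\le4/T$. On this interval the kernel is therefore at least $T/(8\lambda^2)$. The variable $c\theta$ lies in the interval and has density at most $T$. So the expectation is at most $16\pi\lambda^2\beta$. ∎

Next, consider complex variables $b,a_0,\dots,a_q$. The following $2q+4$ monomials will be called *test products*:
$$b\bar b,\qquad a_l\bar a_l\ \ (0\le l\le q),\qquad a_q\bar b,\qquad a_{l-1}b\,\bar a_l^{\,2}\ \ (1\le l\le q),\qquad a_0\bar b^{\,2}.$$
Give $b$ the frequency $\theta$ and $a_l$ the frequency $(1+2^{-l})\theta$. Frequencies add under multiplication and change sign under conjugation. Then $a_q\bar b$ has frequency $\theta/Q$, and every other test product has frequency $0$. Although they oscillate so slowly, the test products determine $b$.

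LEMMA 2. *Let $0<\epsilon\le1$. Let $(b,a_0,\dots,a_q)$ and $(b',a'_0,\dots,a'_q)$ have entries of modulus at most $1$ and differ by at least $\epsilon$ in every coordinate. Then some test product differs on the two tuples by at least $\eta=\epsilon^5/(2000Q)$.*

*Proof.* Suppose not. In each coordinate one of the two entries has modulus at least $\epsilon/2$, and the squared moduli differ by less than $\eta$. Hence all entries have modulus at least $\epsilon/3$. The two values $P,P'$ of any test product thus satisfy $|P'/P-1|\le\delta:=81\eta/\epsilon^4$. In particular $P'/P$ has a logarithm of modulus at most $2\delta$. Now use the identities
$$\frac{a_q}b=\frac{a_q\bar b}{b\bar b},\qquad \frac{a_{l-1}}b=\Big(\frac{a_l}b\Big)^2\,\frac{a_{l-1}b\,\bar a_l^{\,2}}{(a_l\bar a_l)^2},\qquad b=\frac{a_0}b\cdot\frac{(b\bar b)^2}{a_0\bar b^{\,2}} .$$
They express $a_l/b$ as a product of $5\cdot2^{q-l}-3$ test products and inverses of test products, and $b$ as a product of $5Q$ such factors. Consequently
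$$|b'/b-1|\le e^{10Q\delta}-1\le20Q\delta=0.81\,\epsilon .$$
Since $|b|\le1$, this contradicts $|b-b'|\ge\epsilon$. ∎

DEFINITION 3. Fix a position $p\ge1$. Let $X,X'$ be signals of modulus at most $1$ that agree for $\tau<p$, and put
$$G_{X,X'}(z)=\sum_{j\ge0}\big(X(p+j)-X'(p+j)\big)z^j .$$
The signals are *$(T,\lambda)$-apart* if there is a $z$ with
$$|z|=e^{-1/T},\qquad|1-z|\le\lambda/T,\qquad|G_{X,X'}(z)|\ge e^{-\lambda}.$$

Informally, their difference is still visible at resolution $T$. We now describe a step from resolution $T\ge1$ to resolution $S=QT\le n^2$. Let $\lambda\ge\lambda_0$ be an integer and $K=\lambda^5$. For real $d$ define
$$\varphi(d)=\frac1{2S}\,e^{-d/S}\big(1-e^{-d/S}\big)^K\quad(d\ge0),\qquad\varphi(d)=0\quad(d<0).$$
Then
$$\frac1{24KS}\ \le\ \sum_{d\in\mathbb Z}\varphi(d)\ \le\ 1. \tag{3}$$
The upper bound comes from a geometric series. For the lower bound, take one integer $d$ with $1/(6K)\le e^{-d/S}\le1/(2K)$.

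For a signal $X$ and a real number $\alpha$ let $Z_\alpha(\tau)=\sum_{d\ge0}\varphi(d)e^{-\mathrm i\alpha d}X(\tau-d)$. By the binomial theorem,
$$Z_\alpha=\frac1{2S}\sum_{g=0}^K(-1)^g\binom Kg\,F_{(g+1)/S+\mathrm i\alpha}X . \tag{4}$$
If $|\alpha|\le4/T$, then all the numbers $(g+1)/S\pm\mathrm i\alpha$ are admissible.

For $\theta\in[1/T,2/T]$ and a test product $P$, let $X^{\theta,P}$ be the signal obtained by evaluating $P$ pointwise at $b=Z_\theta$ and $a_l=Z_{(1+2^{-l})\theta}$.

LEMMA 3. *Let $X,X'$ be $(T,\lambda)$-apart, and choose $\theta$ and $P$ uniformly and independently. With probability at least $1/(4q+8)$, the signals $X^{\theta,P}$ and $X'^{\,\theta,P}$ are $(S,\lambda^6)$-apart.*

*Proof.* The new signals have modulus at most $1$ by (3). They agree for $\tau<p$, because $Z_\alpha(\tau)$ depends only on positions up to $\tau$. Below, primes mark objects built from $X'$.

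*Step 1: choosing a position.* Let $z_0$ be the point given by Definition 3. Put $f(j)=X(p+j)-X'(p+j)$ and
$$H_t(z)=\sum_{j=0}^t\varphi(t-j)f(j)z^j\qquad(t\ge0).$$
We have $\sum_tH_t(z_0)=G_{X,X'}(z_0)\sum_d\varphi(d)$ and $\sum_te^{-t/(2S)}\le4S$. By (3), some $t$ satisfies
$$|H_t(z_0)|\ \ge\ \frac{e^{-\lambda}}{96KS^2}\,e^{-t/(2S)}\ \ge\ e^{-2\lambda}e^{-t/(2S)} .$$
On the other hand, since $S\ge4T$,
$$|H_t(z_0)|\le\frac1S\,e^{-t/S}\sum_{j\ge0}e^{-j/(2T)}\le e^{-t/S}.$$
Comparing the two bounds gives $t\le4\lambda S$, and hence $|H_t(z_0)|\ge e^{-4\lambda}$. This $t$ does not depend on $\theta$.

*Step 2: choosing a product.* Apply Lemma 1 to $H=H_t/2$ with $\beta=5\lambda$, for the $q+2$ values $c=1$ and $c=1+2^{-l}$. By Markov's inequality, with probability at least $1/2$ the $q+2$ nonnegative numbers $\ln(1/|H(e^{\mathrm ic\theta})|)$ have sum at most $510(q+2)\lambda^3\le\lambda^4$. Assume that this happens. Since
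$$Z_\alpha(p+t)-Z'_\alpha(p+t)=e^{-\mathrm i\alpha t}H_t(e^{\mathrm i\alpha}),$$
Lemma 2 applies at position $p+t$ with $\epsilon=e^{-\lambda^4}$. With conditional probability at least $1/(2q+4)$, our $P$ is a test product supplied by that lemma. In this case $Y=X^{\theta,P}$ and $Y'=X'^{\,\theta,P}$ differ at $p+t$ by at least $e^{-6\lambda^4}$. By Cauchy's inequality there is a $z$ with $|z|=e^{-1/S}$ and
$$|G_{Y,Y'}(z)|\ \ge\ e^{-6\lambda^4}e^{-t/S}\ \ge\ e^{-7\lambda^4}. \tag{5}$$

*Step 3: the point $z$ is close to $1$.* We have $Z_\alpha(\tau)=e^{-\mathrm i\alpha\tau}U_\alpha(\tau)$, where
$$U_\alpha(\tau)=\sum_{j\in\mathbb Z}\varphi(\tau-j)e^{\mathrm i\alpha j}X(j).$$
This formula makes sense for real $\tau$. The function $\varphi$ has $K-1$ continuous derivatives on $\mathbb R$. Its binomial expansion shows that
$$|\varphi^{(g)}(d)|\le\frac{2^K}{2S}\Big(\frac{2K}S\Big)^ge^{-d/S}\qquad(d\ge0,\ 0\le g<K).$$
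Hence $|U_\alpha^{(g)}|\le2^K(2K/S)^g$.

The signal $Y$ is a product of at most four functions $U_\alpha$ or $\overline{U_\alpha}$ and a factor $e^{-\mathrm i\omega\tau}$. Here $\omega$ is the frequency of $P$, so $|\omega|\le\theta/Q\le2/S$. By Leibniz's rule,
$$|Y^{(K-1)}|\le16^K(10K/S)^{K-1}.$$
The same bound holds for $Y'$. It also holds for the backward differences of order $K-1$, as these are averages of the derivative.

Since $Y-Y'$ vanishes at all integers below $p$, the coefficients of $(1-z)^{K-1}G_{Y,Y'}(z)$ are exactly these differences of $Y-Y'$. With $1/(1-|z|)\le2S$ we obtain
$$|1-z|^{K-1}\,|G_{Y,Y'}(z)|\le64S\,(160K/S)^{K-1}.$$
If $|1-z|>\lambda K/S$, then $|G_{Y,Y'}(z)|\le64S(160/\lambda)^{K-1}$. As $K=\lambda^5$, this contradicts (5). Thus $|1-z|\le\lambda^6/S$, and (5) completes the proof. ∎

LEMMA 4. *There is a probability distribution on probes, depending only on $n$, such that any two distinct strings $w,w'\in\{-1,1\}^*$ of length at most $n$ satisfy*
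$$\Pr\big[\,|\Phi(w)-\Phi(w')|\ge e^{-2^R}\,\big]\ \ge\ 2^{-R}.$$

*Proof.* Let $p\le n$ be the first position where the signals $w$ and $w'$ differ. Then $|G_{w,w'}(0)|\ge1$, so by the maximum principle they are $(1,\lambda_0)$-apart.

Apply the random step of Lemma 3 with parameters $(Q^j,\lambda_j)$ for $j=0,\dots,M-1$, using independent choices. Call the resulting signals $X$ and $X'$, and put $T=Q^M$ and $\lambda=\lambda_M$. With probability at least $(4q+8)^{-M}\ge\lambda^{-M}$ they are $(T,\lambda)$-apart. Assume this, with witness $z_0$.

Let $H(z)=G_{X,X'}(e^{-1/(2T)}z)/(8T)$. Lemma 1 applies at the point $e^{1/(2T)}z_0$ with $\beta=2\lambda$. Draw a fresh $\theta$ uniformly from $[1/T,2/T]$ and let $s=1/(2T)-\mathrm i\theta$, which is admissible. With probability at least $1/2$ we have $|G_{X,X'}(e^{-s})|\ge e^{-204\lambda^3}$. As $p\le n\le T$, this gives
$$\Big|\sum_{\tau\ge1}e^{-s\tau}\big(X(\tau)-X'(\tau)\big)\Big|=\big|e^{-sp}\,G_{X,X'}(e^{-s})\big|\ge e^{-\lambda^4}. \tag{6}$$

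Now expand every step by (4). Conjugation only conjugates the labels, since $w$ is real. In this way $\sum_\tau e^{-s\tau}X(\tau)$ becomes a linear combination of values of labelled trees with root label $s$. The trees and the coefficients depend only on the random choices.

One step turns a bound $a$ on the number of nodes into $4a+1$. It turns a bound $a$ on the number of terms into $(\lambda a)^4$, and a bound $a\ge1$ on the sum of the moduli of the coefficients into $(2^\lambda a)^4$. So the trees have at most $5^M\le R$ nodes and are probes. There are at most $\lambda^{2\cdot4^M}$ terms, and their coefficients have total modulus at most $2^{2\cdot4^M\lambda}\le e^{\lambda^4}$.

Let $\Phi$ be the probe of a uniformly chosen term. If (6) holds, then for at least one term the values on $w$ and $w'$ differ by $e^{-2\lambda^4}\ge e^{-2^R}$ or more. By (1), the total probability of success is at least $\frac12\lambda^{-M-2\cdot4^M}\ge2^{-R}$. ∎

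## 4. CHAINS OF SUBSTITUTIONS

Fix an alphabet $A$ with $\kappa$ letters. We consider morphisms $h:A^*\to\{-1,1\}^*$ with $|h(y)|\le n$ for all $y\in A$. Two of them belong to the same *length class* if they erase the same letters and, for every other letter $y$, give the same value of
$$\Big\lfloor\frac{\ln|h(y)|}{\ln(1+1/(10Q))}\Big\rfloor .$$
There are at most $(20Q\ln n+2)^\kappa$ classes. Within a class we can write
$$|h(y)|=\ell_y\,(1+\xi_y(h)),\qquad0\le\xi_y(h)\le\frac1{10Q},$$
where $\ell_y\ge0$ depends only on the class. For erased letters we take $\xi_y=0$. For a multi-index $\gamma\in\mathbb N^A$ let $|\gamma|$ be the sum of its entries.

LEMMA 5. *Fix a probe $\Phi$ and a length class. There are a set $\mathcal T$ with $|\mathcal T|\le(2\kappa+2)^R$ and complex numbers $\alpha(u,t,\gamma)$ and $\beta(h,t,\gamma)$ of modulus at most $(3n^2)^R$ such that*
$$\Phi(h(u))=\sum_{t\in\mathcal T}\ \sum_{\gamma\in\mathbb N^A}2^{-|\gamma|}\,\alpha(u,t,\gamma)\,\beta(h,t,\gamma)$$
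*for all $h$ in the class and all $u\in A^*$ with $|h(u)|\le n$.*

*Proof.* Delete the erased letters from $u$, leaving $y_1\cdots y_b$ with $b\le n$. Append a new letter $y_{b+1}=\diamond$ whose image is an infinite block of zeros. Each position $\tau_\nu$ in (2) is then given by a block number $a_\nu$ and an offset $o_\nu$:
$$\tau_\nu=|h(y_1\cdots y_{a_\nu-1})|+o_\nu,\qquad1\le o_\nu\le|h(y_{a_\nu})| .$$
The condition $\tau_\nu\le\tau_{\hat\nu}$ says that either $a_\nu<a_{\hat\nu}$, or $a_\nu=a_{\hat\nu}$ and $o_\nu\le o_{\hat\nu}$.

The *type* of a family $(a_\nu)$ records the letter $y_{a_\nu}$ for each node and, for each $\nu\ne\rho$, whether $a_\nu=a_{\hat\nu}$. Let $\mathcal T$ be the set of types that can occur.

We split each distance in (2) into a part made of complete blocks and a local part.

- For the root, let $u_\rho=y_1\cdots y_{a_\rho-1}$ and $d_\rho=o_\rho$.
- If $a_\nu=a_{\hat\nu}$, let $u_\nu$ be empty and $d_\nu=o_{\hat\nu}-o_\nu$.
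- If $a_\nu<a_{\hat\nu}$, let $u_\nu=y_{a_\nu+1}\cdots y_{a_{\hat\nu}-1}$ and $d_\nu=|h(y_{a_\nu})|-o_\nu+o_{\hat\nu}$.

In each case the distance multiplying $s_\nu$ is $|h(u_\nu)|+d_\nu$. The strings $u_\nu$ do not depend on the offsets. The ranges of the offsets, the numbers $d_\nu\ge0$ and the symbols read at the leaves depend on $(a_\nu)$ only through its type. Therefore
$$\Phi(h(u))=\sum_{t\in\mathcal T}\Gamma(h,t)\,\Psi_{u,t}(\xi(h)),$$
where
$$\Gamma(h,t)=\sum_{(o_\nu)}\ \prod_\nu e^{-s_\nu d_\nu}\prod_{\nu\text{ leaf}}h(y_{a_\nu})[o_\nu],$$
$$\Psi_{u,t}(\xi)=\sum_{(a_\nu)\text{ of type }t}\ \prod_\nu\exp\Big(-s_\nu\sum_{y\in A}\#(u_\nu,y)\,\ell_y\,(1+\xi_y)\Big),$$
and $\#(u_\nu,y)$ counts the occurrences of $y$ in $u_\nu$. Note that $\Gamma(h,t)$ does not depend on $u$.

To bound $\Gamma$, take absolute values and sum over the offsets from the leaves upwards. A node in a finite block contributes a factor of at most $n$. A node in the block $\diamond$ is the root or shares that block with its parent. It contributes a geometric series of sum at most $1+1/\operatorname{Re}s_\nu\le3n^2$. Hence $|\Gamma(h,t)|\le(3n^2)^R$.

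The function $\Psi_{u,t}$ is entire. For *complex* $\xi$ with all $|\xi_y|\le1/(5Q)$, admissibility gives $\operatorname{Re}\big(s_\nu(1+\xi_y)\big)\ge0$. The numbers $\#(u_\nu,y)\ell_y$ are nonnegative, so each summand has modulus at most $1$. Thus $|\Psi_{u,t}|\le(n+1)^R$ on this polydisc. By Cauchy's inequality,
$$\Psi_{u,t}(\xi)=\sum_\gamma\alpha(u,t,\gamma)\,(5Q\xi)^\gamma\qquad\text{with}\quad|\alpha(u,t,\gamma)|\le(n+1)^R .$$
It remains to put $\beta(h,t,\gamma)=\Gamma(h,t)\,(10Q\,\xi(h))^\gamma$. ∎

LEMMA 6. *Let $n$ be sufficiently large in terms of $\kappa$. Consider a chain of size at most $n$ whose morphisms lie in one length class. Suppose that a single probe $\Phi$ satisfies $|\Phi(h_i(u_i))-\Phi(h_i(v_i))|\ge e^{-2^R}$ for all $i$. Then the length of the chain is less than*
$$r:=2\,(2\kappa+2)^R\,4^{\kappa R}.$$

*Proof.* Otherwise take the first $r$ members and form the matrix
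$$\Delta_{ij}=\Phi(h_j(u_i))-\Phi(h_j(v_i)).$$
It is triangular by Definition 1, so $|\det\Delta|^{1/r}\ge e^{-2^R}$.

By Lemma 5, each row is an absolutely convergent combination of the vectors $V_{t,\gamma}=(\beta(h_j,t,\gamma))_{j\le r}$. The coefficient of $V_{t,\gamma}$ has modulus at most $2(3n^2)^R2^{-|\gamma|}$. Expand the determinant multilinearly in the rows. A term can be nonzero only if its $r$ pairs $(t_i,\gamma_i)$ are distinct, and the determinant of any $r$ of the vectors has modulus at most $r!\,(3n^2)^{Rr}$.

At most $r/2$ pairs $(t,\gamma)$ have $|\gamma|<4^R$. So distinct pairs satisfy $\sum_i|\gamma_i|\ge4^Rr/2$, and hence
$$2^{-\sum_i|\gamma_i|}\le2^{-4^{R-1}r}\prod_i2^{-|\gamma_i|/2}.$$
Since $\sum_{t,\gamma}2^{-|\gamma|/2}\le(2\kappa+2)^R4^\kappa$, summing over all terms gives
$$|\det\Delta|^{1/r}\ \le\ 2r\,(3n^2)^{2R}\,(2\kappa+2)^R\,4^\kappa\,2^{-4^{R-1}}\ =\ 2^{O(R^3)-4^{R-1}} .$$
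For large $n$ this is smaller than $e^{-2^R}$, a contradiction. ∎

We can now prove the combinatorial main result.

THEOREM 1. *For every $\kappa$ and all sufficiently large $n$,*
$$C_\kappa(n)\ \le\ n^{11\kappa/\log\log n}.$$

*Proof.* Take a chain of size at most $n$. We may assume that all morphisms erase the letters that occur in none of the $u_i,v_i$. Then all letter images have length at most $n$.

Compose each $h_i$ with a letter-to-letter map into $\{-1,1\}$ that keeps $h_i(u_i)$ and $h_i(v_i)$ different. Any map will do if their lengths differ, and otherwise we separate the two letters at a mismatch. Equalities are preserved, so we still have a chain.

By Lemma 4 and averaging, one probe separates $h_i(u_i)$ from $h_i(v_i)$ by at least $e^{-2^R}$ for at least a fraction $2^{-R}$ of the indices. Split these indices into length classes and apply Lemma 6 to each. We get
$$C_\kappa(n)\le2^R\,(20Q\ln n+2)^\kappa\cdot2\,(2\kappa+2)^R\,4^{\kappa R}=Q^\kappa\,2^{O(\sqrt{\log n})}.$$
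Finally, $Q\le2n^{1/M}=n^{(10+o(1))/\log\log n}$. ∎

## 5. FINDING k-VARIABLE PATTERNS

From now on $n\ge2$ bounds the length of the examples, and implied constants may depend on $k$ and $\Sigma$. Let $\mathcal P$ be the set of all strings of length at most $(k+1)n$ over $\Sigma\cup\{x_1,\dots,x_k\}$. By Theorem 1,
$$d:=C_{k+|\Sigma|}\big((k+1)n^2\big)\ \le\ n^{O(1/\log\log n)} .$$

For an example $w$, let $\mathrm{Sub}(w)$ be the set of substitutions that map every variable to a substring of $w$. It has at most $(n+1)^{2k}$ elements. Moreover, $w\in L(\psi)$ if and only if $h(\psi)=w$ for some $h\in\mathrm{Sub}(w)$. In particular, membership can be tested in polynomial time.

DEFINITION 4. A *constraint* is a pair $(h,w)$, where $w\in\Sigma^*$ and $h$ is a possibly erasing substitution whose values on the variables have length at most $n$. A string $\psi\in\mathcal P$ *obeys* it if $h(\psi)=w$. A set $B$ of constraints *implies* a constraint if every $\psi\in\mathcal P$ that obeys all of $B$ obeys that constraint too.

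LEMMA 7. *Let $\pi\in\mathcal P$ obey $(h_1,w_1),\dots,(h_r,w_r)$, and suppose that none of these constraints is implied by its predecessors. Then $r\le d$. Consequently, every set of constraints obeyed by $\pi$ is implied by at most $d$ of its members.*

*Proof.* Choose $\psi_i\in\mathcal P$ obeying the first $i-1$ constraints but not the $i$-th. The triples $(\psi_i,\pi,h_i)$ form a chain of size at most $(k+1)n^2$. For the second claim, keep selecting members not implied by those already selected. ∎

### 5.1. *The Algorithm*

The input is a set $E\subseteq\Sigma^+$ of $m\ge1$ examples. The algorithm guesses a substitution for an example only if that example refutes the current hypothesis. It is started with the empty list $B$, and it need not know $d$.

```
SEARCH(B):
    if no pattern in P obeys B then return FAILURE;
    ψ := a pattern in P that obeys B and is at least as good
         as every other such pattern;
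    if E ⊆ L(ψ) then return ψ;
    choose w ∈ E \ L(ψ);
    for all h ∈ Sub(w) do call SEARCH(B followed by (h,w));
    return a best one of the patterns returned,
         or FAILURE if there is none.
```

### 5.2. *Correctness and Complexity Analysis*

LEMMA 8. *Every call has $|B|\le d+1$, and the initial call returns a best pattern for $E$.*

*Proof.* When $(h,w)$ is appended, the current $\psi$ obeys $B$ but not $(h,w)$. So no constraint in the list is implied by its predecessors. By Lemma 7, a call with $|B|=d+1$ fails at once.

Every pattern that is returned generates $E$. Let $\pi$ be a best pattern for $E$. It has length at most $n$ and thus lies in $\mathcal P$. We show by induction from the leaves of the recursion tree that, whenever $\pi$ obeys $B$, the call returns a pattern at least as good as $\pi$. If the call returns $\psi$, this holds by the choice of $\psi$. Otherwise $h(\pi)=w$ for some $h\in\mathrm{Sub}(w)$, and the induction hypothesis applies to that subcall. ∎

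THEOREM 2. *For every fixed $k$, a longest and descriptive $k$-variable pattern for $m$ nonempty strings of length at most $n$ can be computed deterministically in time*
$$m\cdot2^{n^{O(1/\log\log n)}} .$$

*Proof.* By Lemma 8 there are $n^{O(d)}$ calls. Within a call, $\psi$ is found by a graph search, as in the intersection of Angluin's pattern automata [1]. A vertex records the length of a pattern prefix, its set of variables, and for each $(h,w)\in B$ a position in $w$. A symbol $y$ may be appended if, for each $(h,w)\in B$, the string $h(y)$ occurs in $w$ at the recorded position. The patterns obeying $B$ are the nonempty paths from the beginnings to the ends of all these strings. The graph has $n^{O(d)}$ vertices. Testing $E\subseteq L(\psi)$ takes time $m\,n^{O(1)}$. The total is $m\,n^{O(d)}$. ∎

### 5.3. *Negative Examples, Unions and Empty Substitutions*

This subsection applies to the erasing variant as well.

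On strings of length at most $n$, every pattern is equivalent to one in $\mathcal P$. If it generates no such string, replace it by a constant string of length $n+1$. Otherwise it has at most $n$ constants, and in the nonerasing case it has length at most $n$. In the erasing case delete every variable that occurs more than $n$ times, and take $x_1^{n+1}$ if nothing is left.

THEOREM 3. *For every fixed $k$, given a set $E$ of $m$ strings of length at most $n$, one can list all sets $L(\psi)\cap E$, each with a pattern $\psi$ producing it, in time*
$$(mn)^{n^{O(1/\log\log n)}} .$$

*Proof.* Let $U$ be the set of constraints $(h,v)$ such that $h\in\bigcup_{w\in E}\mathrm{Sub}(w)$ and $v$ is a prefix of a string in $E$. Then $|U|\le m^2(n+1)^{2k+1}$. The *profile* of $\psi\in\mathcal P$ is the set of constraints in $U$ that it obeys. The profile of a pattern determines $L(\psi)\cap E$.

By Lemma 7, a profile is implied by a subset $B$ of at most $d$ members. Conversely, every constraint in $U$ implied by $B$ lies in the profile, since $\psi$ obeys $B$. So $B$ determines the profile, and there are at most $(|U|+1)^d$ profiles.

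The profile of $\psi y$ consists of those pairs $(h,v\,h(y))\in U$ for which $(h,v)$ is in the profile of $\psi$. Starting from the empty string, we can thus compute the profiles of all strings of length $1,2,\dots,(k+1)n$, keeping one representative for each length and profile. This takes time $(mn)^{O(d)}$. ∎

Suppose now that the examples are labelled positive or negative. Scanning the list solves the *consistency problem*, that is, it finds a pattern agreeing with all labels if there is one. It also finds a pattern with the fewest disagreements. Scanning $\ell$-tuples does the same for unions of at most $\ell$ pattern languages, for any fixed $\ell$.

COROLLARY 1. *For fixed $k$ and $\ell$, pattern finding, consistency and minimizing disagreements can be solved in time $2^{N^{o(1)}}$ on inputs of size $N$. None of these problems is $\mathcal{NP}$-hard under polynomial-time Turing reductions, unless the Exponential Time Hypothesis fails.*

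For one variable, known results give a constant in place of $d$.

COROLLARY 2. *For $k=1$ the algorithm of Theorem 3 runs in polynomial time. In particular, the one-variable consistency problem is solvable in polynomial time.*

*Proof.* A one-variable word equation with finitely many solutions has at most three [17]. If it has infinitely many and is not solved by every string, its solution set is $(uv)^*u$ with $uv$ primitive [14].

In the proof of Lemma 7, the strings $h_1(x_1),\dots,h_4(x_1)$ are distinct and solve $\psi_i=\pi$ for every $i\ge5$. So all these equations have solution sets of the form $(uv)^*u$, and the longest of the four strings has length at least $3|uv|$. By the theorem of Fine and Wilf, a string that has two periods and is at least as long as their sum also has their greatest common divisor as a period. Hence $uv$ is the same for all $i\ge5$, and so is $|u|$ modulo $|uv|$. The solution sets can therefore differ only in the empty string. They are pairwise different by the definition of a chain, so $r\le6$. ∎

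## 6. LEARNING FROM FEW EXAMPLES

Consider a complete binary tree whose inner nodes are labelled with strings and have one outgoing edge marked "yes" and one marked "no". A class of languages *shatters* the tree if the answers along each branch agree with some language of the class. The greatest depth of a shattered tree is the *Littlestone dimension*. It equals the optimal worst-case number of mistakes in on-line prediction, and it is at least the VC dimension [15].

THEOREM 4. *Fix $k$ and $\ell$. On strings of length at most $n$, the unions of at most $\ell$ languages of $k$-variable patterns, erasing or not, have Littlestone dimension and VC dimension at most $n^{O(1/\log\log n)}$.*

*Proof.* Take a shattered tree of depth $r$ and a branch, realized by patterns $\pi_1,\dots,\pi_\ell\in\mathcal P$. Walk along the branch and maintain a list $B_j$ of constraints obeyed by $\pi_j$, for each $j$. Initially the lists are empty.

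At a node labelled $w$, if some $B_j$ implies a constraint $(h,w)$, then the answer must be "yes". If no list does and the answer is nevertheless "yes", choose $j$ and $h\in\mathrm{Sub}(w)$ with $h(\pi_j)=w$. Append $(h,w)$ to $B_j$, and record the depth, the index $j$ and the number of $h$ in $\mathrm{Sub}(w)$.

By Lemma 7 there are at most $\ell d$ records. They allow the walk to be repeated, so they determine the branch. Therefore
$$2^r\le\big(r\ell(n+1)^{2k}+1\big)^{\ell d},$$
which gives $r=O(d\log(dn))$. ∎

For a class of VC dimension $v$, minimizing disagreements on $O((v+\log(1/\delta))/\epsilon^2)$ random labelled examples yields, with probability at least $1-\delta$, an error within $\epsilon$ of the best in the class (cf. [2]). So for fixed $\epsilon$ and $\delta$, Theorems 3 and 4 give a learner that uses $n^{o(1)}$ examples and time $2^{n^{o(1)}}$. It works for every distribution and arbitrary label noise, and its hypotheses belong to the class.

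Finally we turn to exact learning from positive data, in the model of stochastic finite learning of [18]. The target is a pattern $\pi$, and the examples are independent copies of $h(\pi)$ for a random nonerasing substitution $h$. The variables may be correlated in any way. A *rival* is a pattern $\psi$ that is at least as good as $\pi$ and has $L(\psi)\ne L(\pi)$. The learner knows numbers $\Lambda$ and $0<\epsilon\le1$ for which the following hold.

***Assumption* 1.** $\mathbb E[\,|h(\pi)|\,]\le\Lambda$.

***Assumption* 2.** $\Pr[h(\pi)\notin L(\psi)]\ge\epsilon$ for every rival $\psi$.

The second assumption plays the role of the condition $p_0<1$ in [18].

THEOREM 5. *Let $n=\lceil2\Lambda/\epsilon\rceil$. Under Assumptions 1 and 2, the language $L(\pi)$ can be identified exactly, with probability at least $1-\delta$, from*
$$m=O\Big(\epsilon^{-1}\big(n^{O(1/\log\log n)}+\log(1/\delta)\big)\Big)$$
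*positive examples. Apart from reading them, this takes time $m\cdot2^{n^{O(1/\log\log n)}}$.*

*Proof.* Discard the examples longer than $n$ and run SEARCH on the rest. For a rival $\psi$, consider the set of strings of length at most $n$ outside $L(\psi)$. By Markov's inequality it has probability at least $\epsilon/2$. By Theorem 4 these sets form a class of VC dimension $v\le n^{O(1/\log\log n)}$.

For such a class, $O((v\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ random examples meet every member of probability at least $\epsilon/2$, except with probability $\delta$ (cf. [3]). Since $2/\epsilon\le n$, this is the stated number of examples. If all these sets are met, then no rival generates the retained examples. The output generates them and is at least as good as $\pi$. Hence its language is $L(\pi)$. ∎

## 7. CONCLUSIONS

For every fixed number of variables, the constraints that a sample and its substitutions place on a pattern all follow from $n^{o(1)}$ of them. Under the Exponential Time Hypothesis this answers the hardness question for Angluin's problem in the negative. It also separates that problem from its $\mathcal{NP}$-complete variant with unspecified symbols [13].

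Polynomial time for $k\ge2$ remains open, and our bounds are asymptotic rather than practical. The algorithms themselves would not have to change. A bound on $C_\kappa(n)$ independent of $n$ would make them polynomial, and a polylogarithmic bound would make them quasipolynomial. The former would also settle the problem of independent systems of word equations, which Theorem 1 does not.

The exponent $1/\log\log n$ has a single source. Each change of scale multiplies the number of nodes of a probe by a constant, while the number of types in Lemma 5 is exponential in the number of nodes. So only $O(\log\log n)$ changes of scale can be afforded. Any improvement along these lines will need smaller probes or a more economical expansion.

## References

[1] D. Angluin, Finding Patterns Common to a Set of Strings, *J. Comput. System Sci.* **21** (1980), 46–62.

[2] M. Anthony and P. L. Bartlett, "Neural Network Learning: Theoretical Foundations," Cambridge University Press, 1999.

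[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Learnability and the Vapnik-Chervonenkis Dimension, *J. ACM* **36** (1989), 929–965.

[4] E. Bombieri and J. Pila, The Number of Integral Points on Arcs and Ovals, *Duke Math. J.* **59** (1989), 337–357.

[5] P. Borwein and T. Erdélyi, Littlewood-Type Problems on Subarcs of the Unit Circle, *Indiana Univ. Math. J.* **46** (1997), 1323–1346.

[6] A. Burudgunte, P. Valiant and H. Wang, Quasipolynomial Trace Reconstruction, arXiv:2607.04073, 2026.

[7] H. Fernau, F. Manea, R. Mercaş and M. L. Schmid, Revisiting Shinohara's Algorithm for Computing Descriptive Patterns, *Theoret. Comput. Sci.* **733** (2018), 44–54.

[8] Š. Holub and J. Žemlička, Algebraic Properties of Word Equations, *J. Algebra* **434** (2015), 283–301.

[9] R. Impagliazzo and R. Paturi, On the Complexity of k-SAT, *J. Comput. System Sci.* **62** (2001), 367–375.

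[10] J. Karhumäki and A. Saarela, On Maximal Chains of Systems of Word Equations, *Proc. Steklov Inst. Math.* **274** (2011), 116–123.

[11] M. Kearns and L. Pitt, A Polynomial-Time Algorithm for Learning k-Variable Pattern Languages from Examples, *in* "Proc. 2nd Annual Workshop on Computational Learning Theory," pp. 57–71, 1989.

[12] K.-I. Ko and C.-M. Hua, A Note on the Two-Variable Pattern-Finding Problem, *J. Comput. System Sci.* **34** (1987), 75–86.

[13] K.-I. Ko, A. Marron and W.-G. Tzeng, Learning String Patterns and Tree Patterns from Examples, *in* "Proc. 7th Int. Conference on Machine Learning," pp. 384–391, 1990.

[14] M. Laine and W. Plandowski, Word Equations with One Unknown, *Int. J. Found. Comput. Sci.* **22** (2011), 345–375.

[15] N. Littlestone, Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm, *Machine Learning* **2** (1988), 285–318.

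[16] A. Mitchell, T. Scheffer, A. Sharma and F. Stephan, The VC-Dimension of Subclasses of Pattern Languages, *in* "Algorithmic Learning Theory," Lecture Notes in Artificial Intelligence, Vol. 1720, pp. 93–105, 1999.

[17] D. Nowotka and A. Saarela, An Optimal Bound on the Solution Sets of One-Variable Word Equations and its Consequences, *SIAM J. Comput.* **51** (2022), 1–18.

[18] R. Reischuk and T. Zeugmann, An Average-Case Optimal One-Variable Pattern Language Learner, Electronic Colloquium on Computational Complexity, Report No. 69, 1998.

[19] P. Rossmanith and T. Zeugmann, Stochastic Finite Learning of the Pattern Languages, *Machine Learning* **44** (2001), 67–91.

[20] A. Saarela, Systems of Word Equations, Polynomials and Linear Algebra: A New Approach, *European J. Combin.* **47** (2015), 1–14.

[21] H. Sakamoto, Finding a One-Variable Pattern from Incomplete Data, *in* "Algorithmic Learning Theory," Lecture Notes in Artificial Intelligence, Vol. 1501, pp. 234–246, 1998.
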